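# A Change of Variables Yields Point-Mass Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Roberts model the curvature of the loss during unstable gradient descent by a random walk with fair signs and a step size that increases with the state. Their main theorem, *point-mass contraction*, says that the walk lies at or below its starting point with probability at least one half, and with strictly larger probability at even times. Their proof decomposes sign sequences through seven lemmas.

We prove the theorem in one paragraph, under the same hypotheses. When distance is measured in units of the local step size, every upward step is shorter than one and every downward step is longer than one. The transformed walk therefore stays below the simple random walk with the same signs.

For general initial distributions, we show that the median need not decrease monotonically, contrary to a further claim of Wang and Roberts, but that it always tends to $-\infty$.

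**Highlights**

- Point-mass contraction follows by summing a one-step inequality.
- The step size need not be continuous, bounded or Lipschitz.
- The median can rise for a long time, but eventually falls from every initialization.

**Keywords:** Training Instabilities · Flatness Bias · Random Walks · Lamperti Transform

## 1. Introduction

Gradient descent (GD) on neural networks often operates at or beyond its classical stability threshold [2]. Wang and Roberts [8, 9] argue that the resulting instabilities favor flat regions of the loss. They formalize this with a scalar process $X_{t+1}=X_t\pm\alpha(X_t)$, where $X_t$ is the logarithm of a curvature measure and $\alpha$ is increasing. The steps have mean zero, yet the typical trajectory moves down.

The result they designate as their main theorem, *point-mass contraction* (PMC) [9, Thm. 5.4], makes this precise. Their proof, the only earlier one we know, starts from the fact that two opposite steps produce a net decrease. A two-step comparison has to be carried through nested cancellations, which requires a structural decomposition of sign sequences.

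We replace it with a one-step comparison. For an increasing step size,

$$
\int_x^{x+\alpha(x)}\frac{dy}{\alpha(y)}\;<\;1\;<\;\int_{x-\alpha(x)}^{x}\frac{dy}{\alpha(y)} .
$$

These integrals telescope along a trajectory, whatever the order of the signs, and PMC follows. The coordinate $\int dy/\alpha(y)$ is the classical Lamperti transform [5]. Our contribution is to observe that it gives an exact inequality for this discrete walk.

After the background, Sec. 3 states the theorem and a rate of drift. The complete proof of PMC is in App. B.2 and uses no auxiliary result. Sec. 4 treats general initial distributions, and is not needed for PMC.

## 2. Background

**The curvature walk.** In [9], a positive scalar $U_t$ measures the higher-order curvature of the loss. Larger curvature strengthens the instability, which in turn enlarges the fluctuations of $X_t=\log U_t$. The standing conditions of [9] are reduced there to the recursion

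$$
X_{t+1}=X_t+\xi_t\,\alpha(X_t), \tag{1}
$$

with fair signs $\xi_t$ and a positive, finite, strictly increasing $\alpha$. PMC is stated and proved for this recursion, and we work in the same setting.

**The Lamperti transform.** For a diffusion $dX=\alpha(X)\,dB$ with smooth $\alpha>0$, let $\varphi'=1/\alpha$. Itô's formula gives

$$
d\varphi(X)=dB-\tfrac12\alpha'(X)\,dt .
$$

An increasing noise level thus appears as a negative drift in the new coordinate. This motivates our choice of coordinate, although our proofs use no stochastic calculus.

**Related work.** App. A compares the two proofs of PMC and records the origins of the ideas we use.

## 3. Contraction from a Point Mass

### 3.1. Problem setting

**Condition 3.1 (Standing conditions).**

- **(C1)** *Step size:* $\alpha:\mathbb R\to(0,\infty)$ is strictly increasing.
- **(C2)** *Signs:* $\xi_0,\xi_1,\dots$ are independent, uniform on $\{-1,+1\}$, and independent of $X_0$.

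**Notation.** Let $S_t:=\xi_0+\dots+\xi_{t-1}$ and $F_t(x):=\Pr(X_t\le x)$. We write $m_t$ for any median of $X_t$, meaning that $\Pr(X_t\le m_t)\ge\frac12$ and $\Pr(X_t\ge m_t)\ge\frac12$. Define

$$
\varphi(x):=\int_0^x\frac{dy}{\alpha(y)} .
$$

The integrand is positive and monotone, so $\varphi$ is finite, continuous and strictly increasing.

### 3.2. Comparison with the simple random walk

**Theorem 3.2 (Point-mass contraction).** *Assume Cond. 3.1 and Eqn. (1), and let $X_0=u$. For every $t\ge1$,*

$$
F_t(u)\;\ge\;\Pr(X_t<u)\;\ge\;\tfrac12+\tfrac12\Pr(S_t=0).
$$

*In particular, $F_t(u)\ge\frac12$. If $t$ is even, then $F_t(u)>\frac12$ and every median satisfies $m_t<u$.*

Proof in App. B.2. This is the full statement of [9, Thm. 5.4].

**Exit to stability.** The model in [9] also freezes the process once training becomes stable. Freezing the walk when it first falls to or below a threshold $x_*<u$ does not affect the theorem. A frozen path is already below $u$, and every other path follows Eqn. (1).

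**Tightness.** The bound is attained for each $t$. If $1<\alpha<1+1/t$, then $|X_t-u-S_t|<1$. Hence $S_t\ge1$ forces $X_t>u$, and both inequalities in the theorem become equalities.

### 3.3. Rate of drift

A lower bound on the slope of $\alpha$ makes the one-step comparison quantitative.

**Corollary 3.3 (Linear drift).** *Assume Cond. 3.1 and Eqn. (1). Let $t\ge2$ be even, $X_0\le b$, and $a,\kappa>0$. Suppose that $X_0,\dots,X_t$ almost surely lie in an interval on which $\alpha\ge a$ and $\alpha(y)-\alpha(x)\ge\kappa(y-x)$ for $x<y$. Then*

$$
m_t\le b-\tfrac t2\,a\kappa .
$$

Proof in App. B.3. This is the bound on $m_t$ stated in [9, Thm. 5.6], with the same constant.

## 4. Median Drift from General Initializations

A second result, [9, Thm. 5.12], asserts that $m_{t+2}<m_t$ "with high probability" when $X_0$ has a unimodal density and $\alpha\in C^1$ satisfies $0<\alpha'\le L_\alpha<1$. The medians are deterministic numbers, and the inequality can fail under these hypotheses.

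**Proposition 4.1 (The median can rise).** *Let $X_0$ have the unimodal density $e^{-x}\mathbf 1\{x\ge0\}$. For every integer $T\ge1$, there is a smooth $\alpha>0$ with $0<\alpha'\le\frac12$ for which Eqn. (1) gives*

$$
m_0<m_1<\dots<m_T .
$$

Proof in App. B.4. Symmetric noise pulls the median of this skewed distribution toward its mean, and this outweighs the downward drift when $\alpha$ is nearly constant. The effect is temporary, as the next theorem shows.

**Theorem 4.2 (Eventual median drift).** *Assume Cond. 3.1 and Eqn. (1). There is a constant $c>0$, depending only on $\alpha$, such that for every distribution of $X_0$,*

$$
\varphi(m_t)<-c\sqrt t\qquad\text{for all sufficiently large }t .
$$

*In particular, $m_t\to-\infty$.*

Proof in App. B.5. The long-run flatness bias of the walk therefore needs no assumption on the shape or moments of $X_0$, and no smoothness of $\alpha$.

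## 5. Conclusion

In the coordinate $\varphi$, the curvature walk is a simple random walk minus a strictly increasing process. Point-mass contraction follows at once. Estimating the increasing process gives a rate of drift and the eventual descent of the median from any initialization.

These results concern the scalar model in Eqn. (1). How closely that model describes GD on a given network remains a separate question.

## Appendix A. Related Works

**The original proof.** The argument in [9, App. F.4] first treats adjacent opposite signs. It then generates all zero-sum sign sequences by nesting and concatenation, and checks that both operations preserve a net decrease. Finally, it splits negative-sum sequences at their first-passage times. The outcome is that $S_t\le0$ implies $X_t<u$. This implication, and the closing appeal to the symmetry of $S_t$, are due to Wang and Roberts. We replace the seven lemmas that establish it with Eqn. (2) below.

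**Changes of variables.** The Lamperti transform [5] is a standard tool for scalar diffusions and their discretizations [6]. Armstrong and Brigo [1] use it in their study of quantiles, and relate the median at small times to the Stratonovich drift. Theirs is the closest continuous-time result we know. For $\alpha(x)=\kappa x$ on the positive half-line, the transform is a multiple of the logarithm. Our argument then reduces to the familiar analysis of proportional betting through log-wealth, as in Kelly [4].

**Long-run behavior.** The preference of a driftless process for regions of low noise is known for oscillating Brownian motion [3]. Step 2 in our proof of Thm. 4.2 is a discrete adaptation of Tanaka's formula and Lévy's transformation [7, Ch. VI].

## Appendix B. Proofs for Sections 3 and 4

### B.1. Proof Outlines

Thm. 3.2 sums the inequality $\varphi(X_{k+1})-\varphi(X_k)<\xi_k$. Cor. 3.3 and Thm. 4.2 bound the accumulated slack in this inequality from below. Prop. 4.1 perturbs a walk with constant step size, whose medians are explicit.

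### B.2. Proof of Point-Mass Contraction, Theorem 3.2

*Proof.* The intervals $[x,x+\alpha(x)]$ and $[x-\alpha(x),x]$ both have length $\alpha(x)$. The function $1/\alpha$ is strictly less than $1/\alpha(x)$ to the right of $x$, and strictly greater to the left. Its integral is therefore less than $1$ over the first interval and greater than $1$ over the second. With $x=X_k$, this says that for either sign,

$$
\varphi(X_{k+1})-\varphi(X_k)<\xi_k . \tag{2}
$$

Summing over $k<t$ gives $\varphi(X_t)-\varphi(u)<S_t$. As $\varphi$ is increasing, $S_t\le0$ implies $X_t<u$. By the symmetry of $S_t$,

$$
\Pr(X_t<u)\;\ge\;\Pr(S_t\le0)\;=\;\tfrac12+\tfrac12\Pr(S_t=0).
$$

For even $t$ we have $\Pr(S_t=0)>0$, so $\Pr(X_t\ge u)<\frac12$ and every median is less than $u$. ∎

### B.3. Proof of Linear Drift, Corollary 3.3

*Proof.* Consider a path that stays in the given interval and has $S_t\le0$. Write $x=X_k$ with $k<t$, and let $0\le s\le1$. The slope bound gives

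$$
\begin{aligned}
\alpha(x+s\alpha(x))&\ge(1+\kappa s)\,\alpha(x) &&\text{if }\xi_k=+1,\\
0<\alpha(x-s\alpha(x))&\le(1-\kappa s)\,\alpha(x) &&\text{if }\xi_k=-1 .
\end{aligned}
$$

The path has a downward step, so $\kappa<1$. Substituting $y=x+\xi_k s\,\alpha(x)$ in the integral defining $\varphi$, we obtain in both cases

$$
\varphi(X_{k+1})-\varphi(X_k)\le\int_0^1\frac{\xi_k\,ds}{1+\kappa\xi_k s}=\frac{\log(1+\kappa\xi_k)}{\kappa}.
$$

At least half of the signs are negative, so

$$
\varphi(X_t)-\varphi(X_0)\le\frac{t}{2\kappa}\log(1-\kappa^2)\le-\frac{\kappa t}{2}.
$$

Since $1/\alpha\le1/a$ on $[X_t,X_0]$, it follows that $X_t\le X_0-a\kappa t/2\le b-a\kappa t/2$. This holds with probability at least $\Pr(S_t\le0)>\frac12$, which bounds every median. ∎

### B.4. Proof that the Median Can Rise, Proposition 4.1

*Proof.* Set

$$
h:=\frac1{2T},\qquad g:=\log\cosh h\in(0,1),\qquad \alpha(x):=h+\frac{g}{3T(1+e^{-x})}.
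$$

Then $\alpha$ is smooth and positive, and $0<\alpha'\le g/(12T)<\frac12$.

Let $V_t:=X_0+hS_t$ for $0\le t\le T$. Each step size is within $g/(3T)$ of $h$, so $|X_t-V_t|\le g/3$. For $x\ge\frac12$ we have $x-hS_t\ge0$, and hence

$$
\Pr(V_t>x)=\mathbb E\,e^{-(x-hS_t)}=e^{tg-x}.
$$

Because $\log2>\frac12$, the unique median of $V_t$ is $\log2+tg$. Every median of $X_t$ is within $g/3$ of this value. Therefore $m_{t+1}-m_t\ge g/3>0$ for $t<T$. ∎

### B.5. Proof of Eventual Median Drift, Theorem 4.2

We use the central limit theorem (CLT) in the following form: the distribution function of $S_n/\sqrt n$ converges uniformly to the standard normal distribution function $\Phi$.

*Proof.* Define

$$
Y_k:=1+\varphi(X_k),\qquad D_k:=\xi_k-(Y_{k+1}-Y_k),\qquad A_t:=\sum_{k<t}D_k .
$$

Then $Y_t=Y_0+S_t-A_t$, and $D_k>0$ by Eqn. (2).

**Step 1 - A uniform loss near zero.** Monotonicity of $\alpha$ gives

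$$
\varphi(x+h)-\varphi(x)\le h/\alpha(x)\qquad\text{for all }x,h\in\mathbb R. \tag{3}
$$

Suppose $|Y_k|<1$, and write $x=X_k$. Then $-2<\varphi(x)<0$. Since $\varphi(x)\le x/\alpha(0)$, we have $-2\alpha(0)\le x\le0$. Taking $h=\xi_k\alpha(x)/2$ in Eqn. (3) yields

$$
D_k=\xi_k+\varphi(x)-\varphi(x+2h)\;\ge\;2\varphi(x+h)-\varphi(x)-\varphi(x+2h).
$$

The right side is continuous in $(x,h)$. It is positive for $h\ne0$, because $\varphi$ is strictly concave. It therefore has a minimum $d>0$ on the compact set

$$
-2\alpha(0)\le x\le0,\qquad \alpha(-2\alpha(0))\le2|h|\le\alpha(0).
$$

Thus $D_k\ge d$ whenever $|Y_k|<1$.

**Step 2 - The accumulated loss.** Let $\sigma_k=1$ if $Y_k\ge0$, and $\sigma_k=-1$ otherwise. Put $W_n:=\sum_{k<n}\sigma_k\xi_k$. Each $\sigma_k$ is determined by $X_0,\xi_0,\dots,\xi_{k-1}$, so $W_n$ is again a simple symmetric random walk. Checking the cases $|Y_k|\ge1$ and $|Y_k|<1$ gives

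$$
|Y_{k+1}|\le|Y_k+\xi_k|+D_k\le|Y_k|+\sigma_k\xi_k+2\cdot\mathbf 1\{|Y_k|<1\}+D_k .
$$

Set $C:=1+2/d$. Summing and using Step 1, we get

$$
0\le|Y_n|\le|Y_0|+W_n+CA_n . \tag{4}
$$

**Step 3 - An event of positive probability.** Let $n:=\lfloor t/2\rfloor$ and

$$
H_t:=\{W_n\le-\sqrt t,\ |S_n|\le4\sqrt t\},\qquad
G_t:=H_t\cap\Big\{0\le S_t\le\frac{\sqrt t}{2C}\Big\}.
$$

By the CLT and Chebyshev's inequality,

$$
\liminf_{t\to\infty}\Pr(H_t)\ge\Phi(-\sqrt2)-\tfrac1{32}>0 .
$$

Condition on $X_0$ and the first $n$ signs. On $H_t$, the event $G_t$ asks that $(S_t-S_n)/\sqrt t$ lie in a specified subinterval of $[-4,5]$ of length $1/(2C)$. This variable is independent of the conditioning, and its distribution function converges uniformly to that of $N(0,\frac12)$. The limiting density has a positive minimum on $[-4,5]$. Hence $\liminf_t\Pr(G_t)\ge\gamma$ for some $\gamma>0$ depending only on $C$.

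**Step 4 - Locating the median.** Choose $0<c<1/(4C)$ with $\Phi(-2c)+\gamma>\frac12$. On $G_t$, Eqn. (4) gives $A_t\ge A_n\ge(\sqrt t-|Y_0|)/C$, so

$$
Y_t=Y_0+S_t-A_t\le2|Y_0|-2c\sqrt t .
$$

The same bound holds on $\{S_t\le-2c\sqrt t\}$, which is disjoint from $G_t$. Since $\Pr(2|Y_0|\ge c\sqrt t)\to0$ and $\varphi(X_t)<Y_t$,

$$
\liminf_{t\to\infty}\Pr\big(\varphi(X_t)<-c\sqrt t\big)\ge\Phi(-2c)+\gamma>\tfrac12 .
$$

Thus every median satisfies $\varphi(m_t)<-c\sqrt t$ for large $t$. As $\varphi$ is finite and increasing on $\mathbb R$, we conclude that $m_t\to-\infty$. ∎
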